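# Orders of Phase Harmonic Moments and Recovery of Periodic Signals

Claude

*Autonomous unpublished manuscript*

**Abstract.** Numerical experiments suggest that correlations of wavelet phase harmonics recover sparse signals up to a translation. Correlations are moments of order two. We compute the order that is needed for periodic signals in dimension $d$, with wavelets whose Fourier supports lie in annuli. With all harmonics and all spatial shifts it is $d+1$. With a rectifier it is $2d+2$. These orders determine almost every signal with a given finite spectrum, and every signal for a suitable frame with countably many mother wavelets. Lower orders fail on sums of boundedly many wavelets. At order two the failure is nearly total. In the worst case over sums of $s$ wavelets, rectified correlations recover a fraction $O(s^{-1}\log s)$ of the energy, and for $d\ge2$ the correlations of all harmonics recover a fraction $O(s^{-1/2})$. For bump wavelets, whose Fourier supports reach the origin, we construct sparse signals that are far apart and have exponentially close correlations.

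*Keywords:* phase harmonics, rectifiers, wavelets, translation invariants, lower bounds.

## 1. Introduction

Correlations between the channels of a convolutional network retain enough information to synthesize complex textures (Gatys et al., 2015). Mallat, Zhang and Rochette (2020) explained this for one layer of wavelet filters. A rectifier creates harmonics of the phase of each channel, and these harmonics are correlated across scales. They proved that the correlation matrix is Lipschitz continuous on bounded sets. They also reconstructed several periodic signals and images from $P$ correlations, with errors decaying as a power of $P$, and related the success of these experiments to the sparsity of wavelet coefficients. Spatial shifts between channels were later included to model stationary fields and textures (Zhang & Mallat, 2021; Brochard et al., 2022). Uniqueness has been studied for many random filters in one dimension (Mongia et al., 2016). We ask whether sparsity guarantees recovery with wavelets, and which moments are needed if it does not.

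The corresponding question for polynomial invariants is classical. No fixed order of ordinary autocorrelations determines all periodic signals, as $\cos u+\cos(Nu+\theta)$ shows. Finite orders suffice for rational data on finite groups (Grünbaum & Moore, 1995; Casper & Orozco, 2025; Agulnick & Busick-Warner, 2026). If arbitrary powers of Fourier coefficients are allowed, one counts instead the coefficients that enter each monomial. This count is governed by the Helly dimension, which is $d+1$ for a finite abelian group of rank $d$ (Domokos & Szabó, 2011). Pairs thus suffice for cyclic groups, a fact used by Cahill et al. (2019) to build Lipschitz invariants. These results do not settle the wavelet case, because a channel mixes many frequencies and harmonics act only on the phase of the mixture.

Our main result is the exact order for periodic signals and wavelet frames supported in frequency annuli. It is $d+1$ for phase harmonics and $2d+2$ for rectifiers, with spatial shifts allowed. Images thus require order three or six. At these orders, almost every signal with any prescribed finite spectrum is determined among all signals of finite energy. For one frame with countably many mother wavelets, every signal is determined. One order below, recovery fails for all such frames on sums of boundedly many wavelets.

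The lower bounds hold with infinitely many exact measurements and an arbitrary reconstruction algorithm. They use components in separated frequency bands, a known source of instability when only wavelet moduli are observed (Mallat & Waldspurger, 2015). Phase harmonics are designed to connect such bands. We give the components symmetries under which every small group of bands can be aligned, although all bands together cannot.

Section 2 defines the moments. Section 3 proves the lower bounds, gives a piecewise constant example for directional wavelets, and treats bump wavelets. Section 4 proves the matching recovery theorem.

**Notations:** A signal is a real function of zero mean in $\mathbf L^2(\mathbb T^d)$, where $\mathbb T=\mathbb R/2\pi\mathbb Z$ and $du$ has mass one. Its spectrum is the support of $\widehat x$ in $\mathbb Z^d$. We write $T_\tau x(u)=x(u+\tau)$ and $\operatorname{dist}(x,y)=\min_\tau\|T_\tau x-y\|$. The phase of $z\in\mathbb C$ is $\varphi(z)$, and $[z]^k=|z|e^{\mathrm ik\varphi(z)}$. The canonical basis of $\mathbb R^d$ is $(e_i)$.

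## 2. Phase Harmonic Moments

This section extends correlations to moments of any order. It then introduces the separation property used in all the lower bounds.

### 2.1 Wavelet Frames and Moments

**Wavelet frames.** The filters are defined by $\widehat\psi_\lambda(n)=\widehat\psi^\ell(2^{-j}n)$ for $\lambda=(j,\ell)$ and $j\in\mathbb Z$. The mother wavelets $\psi^\ell$ form a finite or countable family, which accounts for rotations and intermediate scales. We call it a *frame* if all $\widehat\psi^\ell$ vanish outside a ball $|\omega|\le B$, if $\widehat\psi^\ell(\omega)\widehat\psi^\ell(-\omega)=0$, and if for some $0\le\eta<1$ and all $n\ne0$
$$
(1-\eta)^2\le\tfrac12\sum_\lambda\big(|\widehat\psi_\lambda(n)|^2+|\widehat\psi_\lambda(-n)|^2\big)\le(1+\eta)^2. \tag{1}
$$
All scales are present, so no low-pass filter is used. The frame is *annular* if all $\widehat\psi^\ell$ also vanish for $|\omega|<A$, where $0<A<B$. The steerable wavelets of Portilla & Simoncelli (2000) have such supports. Each *channel* $z_\lambda=x\star\psi_\lambda$ is a trigonometric polynomial.

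**Moments.** The *harmonic moments* of order $r$ are
$$
\int\prod_{i=1}^r\,[z_{\lambda_i}(u+\tau_i)]^{k_i}\,du, \tag{2}
$$
for all $\lambda_i$, all $k_i\in\mathbb Z$ and all $\tau_i\in\mathbb T^d$. The means and correlations of Mallat et al. (2020) correspond to $r=1,2$ and $\tau_i=0$.

For the rectifier $\rho(a)=\max(a,0)$, they show that the Fourier coefficients of $\alpha\mapsto\rho(\mathrm{Real}(e^{-\mathrm i\alpha}z))$ are $\widehat h(k)[z]^{-k}$, where $\widehat h(k)\neq0$ exactly when $k$ is even or $k=\pm1$. Moments of rectifier outputs, over all phases $\alpha$, are therefore equivalent to the moments (2) with $k_i\in2\mathbb Z\cup\{\pm1\}$. We call these the *rectified moments*.

A family of moments *determines* $x$ if every signal with the same moments is a translate of $x$.

### 2.2 Separated Components

Signals $x_0,\dots,x_{m-1}$ are *separated* if for each $\lambda$ at most one $x_i\star\psi_\lambda$ is non-zero.

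**Lemma 2.1.** *Let the $x_i$ be separated, and let $x'_i$ be a translate of $x_i$. Suppose that for every set $I$ of at most $r$ indices there is a $t$ with $x_i'=T_tx_i$ for all $i\in I$. Then $\sum x_i$ and $\sum x_i'$ have the same harmonic moments up to order $r$.*

*Proof:* Any $r$ channels involve at most $r$ components. They are all translated by the same $t$, which does not change (2). $\square$

The same proof applies to any translation invariant function of $r$ channels, whatever processing is applied to them.

**Sums of wavelets.** Fix a real wavelet $w\ne0$ such that $\widehat w$ is smooth and supported in $A\le|\omega|\le B$. For large $j$, let $w_j$ be the signal of unit norm whose Fourier coefficients are a positive multiple of $\widehat w(2^{-j}n)$. A *sum of $s$ wavelets* is a sum of $s$ terms $\pm T_\tau w_j$.

Let $R$ be the autocorrelation of $w$ on $\mathbb R^d$, normalized by $R(0)=1$. It is a Schwartz function, and $\beta=\max(-R)<1$ because $w$ is not periodic. The Poisson formula gives
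$$
R_j(\tau):=\langle T_\tau w_j,w_j\rangle=R(2^j\tau)+o(1)\qquad(j\to\infty), \tag{3}
$$
uniformly for $\tau\in[-\pi,\pi]^d$. It also gives $\max_n|\widehat w_j(n)|^2=O(2^{-jd})$.

We use the scales $j_i=j_0+i\Delta$, where $\Delta$ is an integer with $2^\Delta>(B/A)^2$. The $w_{j_i}$ have their spectra in disjoint annuli, and they are separated if the frame is annular. Below, $o(1)$ refers to $j_0\to\infty$ and is uniform in $\tau$ and $\Delta$.

## 3. Sparse Signals with Equal Moments

The frame is annular in Sections 3.1 and 3.3. Signals with the same moments receive the same reconstruction $y$. If $y\ne0$, we bound the error by
$$
\operatorname{dist}(x,y)^2\ge\|x\|^2-\max_\tau\langle T_\tau x,y/\|y\|\rangle^2. \tag{4}
$$

### 3.1 Harmonic Moments up to Order $d$

We place wavelets on affine hyperplanes over a finite field, with one hyperplane per scale. Their positions hide a parameter from any $r$ scales, as in the secret sharing scheme of Shamir (1979).

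**Theorem 3.1.** *Let $1\le r\le d$, let $p>r$ be prime and set $s=p^r$. There are $p$ signals $x^a$, each a sum of $s$ wavelets, which have the same harmonic moments up to order $r$. They satisfy $\operatorname{dist}(x^a,x^{a'})^2\ge\|x^a\|^2/p$ for $a\ne a'$. For every signal $y$ there is an $a$ such that*
$$
\operatorname{dist}(x^a,y)^2\ge\big(1-(r+1)s^{-1/r}\big)\|x^a\|^2 .
$$

*Proof:* Identify $v\in\mathbb F_p^r$ with the point $\frac{2\pi}p(v,0)$ of $\mathbb T^d$. Let $P_v(X)=v_1+v_2X+\dots+v_rX^{r-1}$. For $i,a\in\mathbb F_p=\{0,\dots,p-1\}$, define
$$
H_{i,a}=\{v:P_v(i)=a\,i^r\},\qquad x_i^a=\sum_{v\in H_{i,a}}T_vw_{j_i},\qquad x^a=\sum_ix_i^a .
$$
Each $H_{i,a}$ has $p^{r-1}$ points. The sets $H_{i,a}+b$ and $H_{i,a'}$ are equal if
$$
P_b(i)=(a'-a)\,i^r, \tag{5}
$$
and are disjoint otherwise. By interpolation, one $b$ satisfies (5) at any $r$ given values of $i$. Lemma 2.1 proves that the moments are equal.

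The norms are equal, and (3) gives $\|x^a\|^2=p^r+o(1)$. For $a\ne a'$ we have
$$
\langle T_\tau x^a,x^{a'}\rangle=\sum_i\ \sum_{v\in H_{i,a},\,v'\in H_{i,a'}}R_{j_i}(\tau+v-v').
$$
Let $b\in\mathbb F_p^r$ be closest to $\tau$. All other points of $\mathbb F_p^r$ are at distance at least $\pi/p$ from $\tau$, so the terms with $v'-v\ne b$ are $o(1)$. Equation (5) has degree $r$ in $i$, so at most $rp^{r-1}$ terms have $v'-v=b$. Hence
$$
|\langle T_\tau x^a,x^{a'}\rangle|\le(r/p+o(1))\,\|x^a\|^2 .
$$
This proves the first distance bound when $j_0$ is large.

For any translations $\tau_a$, the Gram matrix of the unit vectors $T_{\tau_a}x^a/\|x^a\|$ has norm at most $1+(p-1)(r/p+o(1))$. This is below $r+1$ when $j_0$ is large. Thus, if $\|y\|=1$,
$$
\sum_a\max_\tau\langle T_\tau x^a,y\rangle^2/\|x^a\|^2\le r+1 .
$$
One of the $p$ terms is at most $(r+1)/p$, and (4) concludes. $\square$

For images and $r=2$, nine wavelets already create an ambiguity. With $s=p^2$ wavelets, no algorithm can guarantee a fraction of the energy larger than $3/\sqrt s$. Increasing the number $P$ of correlations does not reduce this error.

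### 3.2 Piecewise Constant Images

The preceding signals have gaps between their active scales. Directional wavelets allow an example whose edges produce coefficients at all fine scales. Let $f(a)=\{a/2\pi\}-1/2$, where braces denote the fractional part, and define
$$
x^t(u)=f(u_1)+f(u_2)+f(t-u_1-u_2).
$$
These images are piecewise constant. The image $x^0$ takes the values $\pm1/2$ on the two triangular halves of the square. For $t\ne0$ the three edges no longer meet at a point.

**Proposition 3.2.** *Let $d=2$ and suppose that each $\widehat\psi^\ell$ is supported in a sector of angle smaller than $\pi/4$. All the $x^t$ have the same harmonic moments of orders one and two, but $\operatorname{dist}(x^0,x^\pi)=\|x^0\|=1/2$.*

*Proof:* The spectra of the three components lie on the lines spanned by $(1,0)$, $(0,1)$ and $(1,1)$. The components are therefore orthogonal and separated. Any two of them can be shifted independently by one translation, so Lemma 2.1 applies.

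We have $\|f\|^2=1/12$, and $\|f(\cdot\pm2\pi\delta)-f\|^2=\delta(1-\delta)\ge\delta/2$ for $0\le\delta\le1/2$. The components of $T_\tau x^0$ and $x^\pi$ differ by shifts $\pm2\pi\delta_i$ whose sum is $\pi$ modulo $2\pi$. Hence $\sum\delta_i\ge1/2$ and $\|T_\tau x^0-x^\pi\|^2\ge1/4$. Equality holds for $\tau=0$. $\square$

### 3.3 Signs Lost by Rectifiers

A rectifier has no odd harmonics beyond $k=\pm1$. Its even harmonics ignore the sign of a channel, and its odd harmonics are linear in the signal. The next theorem shows that its correlations can lose one sign per band, even in dimension one.

**Theorem 3.3.** *There is a constant $K$, depending only on $d$, $B$ and $w$, with the following property. For every $m\ge2$ there are $2^m$ signals $x^\epsilon$, each a sum of $s=2m$ wavelets, which have the same rectified moments of orders one and two. For every signal $y$ there is an $\epsilon$ such that*
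$$
\operatorname{dist}(x^\epsilon,y)^2\ge\Big(1-K\,\frac{\log s}s\Big)\|x^\epsilon\|^2 .
$$

*Proof:* For $0\le i<m$ let $x_i=w_{j_i}-T_{\pi e_1}w_{j_i}$, and set $x^\epsilon=\sum\epsilon_ix_i$ with $\epsilon_i=\pm1$. Since $T_{\pi e_1}x_i=-x_i$, a moment that involves one component does not depend on $\epsilon$. Consider a correlation between two different components.

- If both exponents are even, the integrand does not depend on $\epsilon$.
- If exactly one is odd, translating by $\pi e_1$ changes the sign of the integrand, so the integral vanishes.
- If both are odd, they equal $\pm1$. The two factors have spectra in disjoint annuli, so the integral vanishes again.

Take $j_0$ large enough that $\|x_i\|\ge1$ for all $i$, so that $\|x^\epsilon\|^2\ge m$. Let $\|y\|=1$ and $f_i(\tau)=\langle T_\tau w_{j_i},y\rangle$. Then
$$
\sum_if_i(\tau)^2\le1,\qquad|\nabla f_i|\le B2^{j_i},\qquad\|f_i\|^2=O(2^{-j_id}).
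$$
Let $\delta_i=(mB2^{j_i})^{-1}$, and let $E_i$ be a maximal $\delta_i$-separated subset of $\{|f_i|>2/m\}$. The open balls of radius $\delta_i/2$ centered on $E_i$ are disjoint, and $|f_i|>1/m$ on them. The bound on $\|f_i\|$ gives $|E_i|=O(m^{d+2})$.

Hoeffding's inequality and a union bound now provide signs such that
$$
\Big|\sum_{l\le i}\epsilon_lf_l(\tau')\Big|=O(\sqrt{\log m})\qquad\text{for all }i\text{ and all }\tau'\in E_i .
$$
Given $\tau$, let $i$ be the last index with $|f_i(\tau)|>2/m$, and choose $\tau'\in E_i$ within distance $\delta_i$. We have $|f_l(\tau)-f_l(\tau')|\le1/m$ for $l\le i$, and $|f_l(\tau)|\le2/m$ for $l>i$. Therefore $|\sum_l\epsilon_lf_l(\tau)|=O(\sqrt{\log m})$. This also holds if there is no such index. It follows that $\max_\tau\langle T_\tau x^\epsilon,y\rangle^2=O(\log m)$, and (4) concludes. $\square$

Returning the single wavelet $w_{j_0}$ recovers a fraction close to $1/s$ of the energy of each $x^\epsilon$. In the worst case, no algorithm improves on this by more than a logarithmic factor.

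**Higher orders.** One sign can remain hidden up to order $2d+1$. The construction combines periods of order two with periods of odd prime orders, as do the examples of Grünbaum & Moore (1995) and Casper & Orozco (2025) for ordinary autocorrelations.

**Theorem 3.4.** *There are two sums $x^+$ and $x^-$ of $s$ wavelets which have the same rectified moments up to order $2d+1$ and satisfy $\operatorname{dist}(x^+,x^-)\ge c\|x^+\|$. Here $s$ depends only on $d$, and $c>0$ only on $d$ and $w$.*

*Proof:* On $E=\{0,\pi\}^d$, define $\sigma_i(v)=\cos v_i$ for $1\le i\le d$ and $\sigma_0=\sigma_1\cdots\sigma_d$. Let $q_0,\dots,q_d$ be the first odd primes, and let $g_l=2\pi e_1/q_l$. Each element of the group $\Gamma$ generated by $E$ and the $g_l$ is uniquely written $\gamma=v+\sum a_lg_l$, with $v\in E$ and $a_l\in\mathbb Z/q_l\mathbb Z$. Set
$$
\mu_i(\gamma)=\sigma_i(v)\,(1_{a_i=0}-1_{a_i=1}),\qquad x_i=\sum_{\gamma\in\Gamma}\mu_i(\gamma)\,T_\gamma w_{j_i},
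$$
and $x^\pm=\pm x_0+x_1+\dots+x_d$. By construction,
$$
T_vx_i=\sigma_i(v)x_i\ \ (v\in E),\qquad T_{g_l}x_i=x_i\ \ (l\ne i),\qquad\sum_{a=0}^{q_i-1}T_{ag_i}x_i=0. \tag{6}
$$

Consider a rectified moment with at most $2d+1$ factors, none identically zero. Let $o_i$ be the number of factors that involve $x_i$ with an odd exponent. Passing from $x^+$ to $x^-$ multiplies the moment by $(-1)^{o_0}$. We must show that it vanishes when $o_0$ is odd.

Translating by $\pi e_i$ multiplies the integrand by $(-1)^{o_0+o_i}$. The moment therefore vanishes unless all the $o_i$ are odd. In that case each of the $d+1$ components occurs. Some $x_i$ then occurs in exactly one factor, whose exponent is $\pm1$. By (6), all other factors are invariant under $g_i$, whereas this factor sums to zero over the multiples of $g_i$. The integral is zero.

It remains to bound the distance. Let $s_i$ be the size of the support of $\mu_i$. The autocorrelation of $\mu_i$ at $\gamma$ is $s_i\sigma_i(v)\zeta_i$, with $\zeta_i\in\{1,0,-1/2\}$. If $\gamma\in\Gamma$ is closest to $\tau$, then (3) gives
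$$
\langle T_\tau x_i,x_i\rangle=s_i\,\sigma_i(v)\,\zeta_i\,R_{j_i}(\tau-\gamma)+o(1).
$$
Write $x^-=\sum\epsilon_ix_i$. Since $\prod_i\epsilon_i\sigma_i(v)=-1$, some index satisfies $\epsilon_i\sigma_i(v)=-1$. For this index,
$$
\|T_\tau x^+-x^-\|^2\ge\|T_\tau x_i-\epsilon_ix_i\|^2\ge2s_i\min(1/2,1-\beta)+o(1).
$$
As $\|x^+\|^2=\sum s_i+o(1)$, the result follows for large $j_0$. $\square$

### 3.4 Bump Wavelets

The bump wavelets of Mallat et al. (2020) are not annular. Their radial profile is $\exp(-t^2/(1-t^2))$ for $|t|<1$, with $t=|\omega|/\xi-1$. Since $1-t^2\le2|\omega|/\xi$, they satisfy
$$
|\widehat\psi^\ell(\omega)|\le K_0\,e^{-c_0/|\omega|} \tag{7}
$$
for some $c_0,K_0>0$. We show that the ambiguities persist up to an exponentially small error.

For a real phase filter $h$, let $Ux(u,\lambda,\alpha)=|z_\lambda(u)|\,h(\alpha-\varphi(z_\lambda(u)))$. The mean and the correlation matrix are $Mx=\int Ux(u,\cdot)\,du$ and $Cx=\int Ux(u,\cdot)\,Ux(u,\cdot)^*du$. Mallat et al. (2020) prove that $z\mapsto|z|\,h(\cdot-\varphi(z))$ is $\kappa$-Lipschitz from $\mathbb C$ to $\mathbf L^2(\mathbb T)$, with $\kappa^2=|\widehat h(0)|^2+\sum_k k^2|\widehat h(k)|^2$. This constant is finite for a rectifier. We write $\|\cdot\|_{2,2}$ for the spectral norm.

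**Proposition 3.5.** *Consider a frame with finitely many mother wavelets satisfying (7). In each case below there are $c,K>0$ and, for arbitrarily large $N$, signals $x,x'$ of unit norm with spectra in $|n|\le N$, such that*
$$
\operatorname{dist}(x,x')\ge c,\qquad\|Mx-Mx'\|+\|Cx-Cx'\|_{2,2}\le Ke^{-cN^\nu}.
$$

1. *For $d=1$ and a rectifier, $\nu=1$ and the signals are normalized sums of $32$ wavelets.*
2. *For $d\ge2$ and any $h$ with $\kappa<\infty$, $\nu=1/2$ and the signals are normalized sums of $9$ wavelets.*

*Proof:* Fix $0<A<B$. Use the signals of Theorem 3.4 in the first case, and two signals of Theorem 3.1 with $r=2$ and $p=3$ in the second. Keep $j_0$ fixed and let $\Delta$ increase. There are respectively two and three bands, so we can take $N^\nu$ proportional to $2^\Delta$. The distance bounds do not involve the filters and are uniform in $\Delta$.

For $\lambda=(j,\ell)$, let $i$ be the last band with $2^{j_i}A\le2^jB$. Define $\widetilde\psi_\lambda$ by restricting $\widehat\psi_\lambda$ to the annulus of this band, and set $\widetilde\psi_\lambda=0$ if there is no such band. The equalities of moments used only the separation of the components, which holds for these filters. Hence $\widetilde Mx=\widetilde Mx'$ and $\widetilde Cx=\widetilde Cx'$.

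Every frequency of $x$ removed by this restriction satisfies $|2^{-j}n|\le2^{-\Delta}B^2/A$. Summing the square of (7) over these dyadic scales gives
$$
\|Ux-\widetilde Ux\|^2\le\kappa^2\sum_\lambda\|x\star(\psi_\lambda-\widetilde\psi_\lambda)\|^2=O(e^{-c_12^\Delta})
$$
for some $c_1>0$. Both $\|Ux\|$ and $\|\widetilde Ux\|$ are at most $\kappa(1+\eta)$. The Cauchy–Schwarz inequality gives $\|Mx-\widetilde Mx\|\le\|Ux-\widetilde Ux\|$ and
$$
\|Cx-\widetilde Cx\|_{2,2}\le2\kappa(1+\eta)\,\|Ux-\widetilde Ux\|.
$$
The same bounds hold for $x'$. $\square$

In these cases the Lipschitz bound on $(Mx,Cx)$ has no converse with any modulus of continuity, even at a fixed sparsity.

## 4. Recovery from Higher Order Moments

This section shows that one more factor removes the ambiguities of Theorems 3.1 and 3.4. Section 4.1 identifies channels that are specified by their phase. Section 4.2 aligns certain groups of at most $d+1$ such channels, and then all of them. Section 4.3 derives the exact orders. The frame need not be annular until the final corollary.

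### 4.1 Asymmetric Channels

Trigonometric polynomials form a unique factorization domain whose units are the non-zero monomials. The convex hull of the spectrum is called the Newton polytope. The polytope of a product is the sum of the polytopes of its factors.

We say that $z\ne0$ is *asymmetric* if $z$ and $\bar z$ are coprime. This is the absence of symmetric factors used by Hayes (1982) for reconstruction from the Fourier phase. The first part of the next lemma is a version of his argument. We write $V(z)$ for the real span of the spectrum of $z$.

**Lemma 4.1.** *Let $z$ be asymmetric.*

1. *If $|\widehat{z'}|=|\widehat z|$ and $\varphi(z')=\varphi(z)$ on a set of positive measure, then $z'=z$.*
2. *The gradients of $\varphi(z)$ at the points where $z\ne0$ span $V(z)$.*

*Proof:* In the first case $z'\bar z-\bar z'z$ vanishes on a set of positive measure, hence everywhere. So $z'=fz$ for a trigonometric polynomial $f$. The polytopes of $z$ and $z'$ are equal, so $f$ is constant. It is positive and has modulus one.

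The gradient of $\varphi(z)$ is $\mathrm{Im}(\nabla z/z)$, which belongs to $V(z)$. If $b\in\mathbb R^d$ is orthogonal to all these gradients, then $\bar z\,\partial_bz=z\,\partial_b\bar z$, so $\partial_bz=fz$. The spectrum of $\partial_bz$ is included in that of $z$, so $f$ is again constant. For each $n$ in the spectrum, $b\cdot n=\mathrm{Im}f=\partial_b\varphi(z)=0$. Hence $b\perp V(z)$. $\square$

A signal is *admissible* if, for each $n$ in its spectrum, $n$ or $-n$ belongs to the spectrum of an asymmetric channel.

**Proposition 4.2.** *For every frame and every finite set $S=-S\subset\mathbb Z^d\setminus\{0\}$, Lebesgue almost every signal with spectrum $S$ is admissible. Moreover, let $b\in\mathbb R^d$ be sufficiently small, with rationally independent coordinates. Then*
$$
\widehat\psi^{\ell,m}(\omega)=2^{-m/2}\,e^{b\cdot\omega/m}\,\widehat\psi^\ell(\omega),\qquad m\ge1, \tag{8}
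$$
*defines a frame with the same Fourier supports, for which every signal is admissible.*

*Proof:* Let $D_\theta$ multiply $\widehat z(n)$ by $e^{\theta b\cdot n}$. It is a ring automorphism, and $\overline{D_\theta z}=D_{-\theta}\bar z$. We claim that if $z\neq0$, then $D_\theta z$ is asymmetric for all but finitely many real $\theta$.

If it is not asymmetric, then $D_{2\theta}f$ equals $g$ up to a unit, for some irreducible factors $f$ of $z$ and $g$ of $\bar z$. Suppose that one pair $(f,g)$ occurs for $\theta\ne\theta'$. Then $D_{2\theta}f$ and $D_{2\theta'}f$ differ by a unit, which is constant because their spectra are equal. So $b\cdot n$ is constant on the spectrum of $f$. This makes $f$ a monomial, a contradiction. There are finitely many pairs up to units, which proves the claim.

Among the polynomials with spectrum in a fixed non-empty finite set, those that are not asymmetric form a countable union $Z$ of semi-algebraic sets. By the claim and Fubini's theorem, $D_{-\theta}Z$ has measure zero for almost every $\theta$. So does $Z$. Since $\widehat\psi_\lambda(n)\widehat\psi_\lambda(-n)=0$, the real-linear map $x\mapsto z_\lambda$ sends the signals with spectrum in $S$ onto the polynomials with spectrum in $S\cap\{\widehat\psi_\lambda\ne0\}$. For almost every $x$, all non-zero channels are thus asymmetric, and (1) shows that $x$ is admissible.

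The family (8) multiplies the sum in (1) by a factor between $e^{-2|b|B}$ and $e^{2|b|B}$, so it is a frame for small $b$. Its channels are multiples of $D_{2^{-j}/m}z_{(j,\ell)}$. If $z_{(j,\ell)}\ne0$, all but finitely many of them are asymmetric. $\square$

### 4.2 Alignment of Channels

Subspaces $V_0,\dots,V_m$ of $\mathbb R^d$, with $m\ge1$, are called *tight* if their sum has dimension $m$ and there are vectors $n_i\in V_i$ any $m$ of which are independent. Repetitions are allowed, and necessarily $m\le d$.

**Tight channels.** For tight channels, any $m$ phases can serve as local coordinates. The moments then reveal the remaining phase as a function of these coordinates.

**Lemma 4.3.** *Let $z_0,\dots,z_m$ be asymmetric, with $V(z_0),\dots,V(z_m)$ tight, and let $|\widehat{z'_i}|=|\widehat{z_i}|$. Suppose that for some $a>0$ the integrals*
$$
\int\prod_{i=0}^m|z_i(u+\tau_i)|^a\,e^{\mathrm ik_i\varphi(z_i(u+\tau_i))}\,du \tag{9}
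$$
*are unchanged when the $z_i$ are replaced by the $z'_i$, for all $k_i$ and $\tau_i$. Then there is a $t$ such that $z'_i=T_tz_i$ for all $i$.*

*Proof:* Write $\varphi_i=\varphi(z_i)$ and $\varphi_i'=\varphi(z'_i)$. Let $\Omega'$ be the set of $v\in(\mathbb T^d)^{m+1}$ where all $z'_i(v_i)\ne0$. Let $\Omega$ be the set where all $z_i(v_i)\ne0$ and any $m$ of the vectors $\nabla\varphi_i(v_i)$ are independent.

Both sets are open and have full measure. Indeed, the exterior product of $m$ of the vectors $|z_i(v_i)|^2\nabla\varphi_i(v_i)$ is a trigonometric polynomial in $v$. It is not identically zero, by tightness, Lemma 4.1 and multilinearity.

Write $v+t=(v_0+t,\dots,v_m+t)$. We call $t$ a *match* for $v\in\Omega'$ if $v+t\in\Omega$ and
$$
\varphi_i(v_i+t)=\varphi'_i(v_i)\qquad(0\le i\le m). \tag{10}
$$
The matching pairs $(v,t)$ form a $\sigma$-compact set, as do those that also satisfy $T_tz_i\ne z_i'$. Their projections on $v$ are therefore measurable.

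We first show that almost every $v$ has a match. For almost every $\tau=(\tau_0,\dots,\tau_m)$, the point $\tau+u$ belongs to $\Omega\cap\Omega'$ for almost every $u$. The integrals (9) are the Fourier coefficients of the image of the measure $\prod_i|z_i(u+\tau_i)|^adu$ under
$$
u\mapsto(\varphi_i(u+\tau_i))_{0\le i\le m}\in\mathbb T^{m+1}.
$$
This image measure is thus the same for the $z_i$ and the $z_i'$. It is carried by the $\sigma$-compact image of $\{u:\tau+u\in\Omega\}$. The weights are positive almost everywhere, so $(\varphi'_i(u+\tau_i))_i$ belongs to that set for almost every $u$. This means that $\tau+u$ has a match. Fubini's theorem proves the assertion.

We next show that for almost every $v$, every match satisfies $T_tz_0=z'_0$. Let $V=\sum V(z_i)$. All the $z_i$ are invariant along $V^\perp$, so we may lift a match to $\mathbb R^d$ and project it on $V$. Fix $v_1,\dots,v_m$. Consider the solutions $t\in V$ of the equations (10) for $i\ge1$ at which these $m$ gradients are defined and independent. Since $\dim V=m$, the inverse function theorem shows that they are isolated. They form a countable set which does not depend on $v_0$.

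For each such $t$ with $T_tz_0\ne z'_0$, Lemma 4.1 shows that the equation for $i=0$ holds only on a null set of $v_0$. Fubini's theorem proves the second assertion.

The same argument applies to every index. Almost every $v$ therefore has a match which aligns all the channels. $\square$

**Global alignment.** The next lemma refines the Helly property of Domokos & Szabó (2011) in the form that we need. Compatibility is assumed only on tight families.

**Lemma 4.4.** *Let $G_\lambda$ be finitely many non-zero subgroups of $\mathbb Z^d$, with real spans $V_\lambda$ and unitary characters $\chi_\lambda$. Suppose that whenever $V_{\lambda_0},\dots,V_{\lambda_m}$ are tight, there is a $t$ with $\chi_{\lambda_i}(n)=e^{\mathrm in\cdot t}$ on $G_{\lambda_i}$ for all $i$. Then one $t$ represents all the $\chi_\lambda$.*

*Proof:* Let $G=\sum G_\lambda$ have rank $D$, and fix a prime $p$. Choose $n_i\in G_{\lambda_i}$, for $1\le i\le D$, whose classes form a basis of $G/pG$. They are independent and generate a subgroup whose index $q$ in $G$ is prime to $p$. Let $I_\lambda$ be the set of coordinates, in the basis $(n_i)$, that do not vanish identically on $V_\lambda$. Among all such choices, take one that maximizes $\sum_\lambda|I_\lambda|$.

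We claim that $i\in I_\lambda$ implies $I_{\lambda_i}\subset I_\lambda$. Otherwise some $b\in G_{\lambda_i}$ has a coordinate $b_j\ne0$ with $j\notin I_\lambda$. Replace $n_i$ by $n_i+\theta b$ with $\theta\in p\mathbb Z$, which preserves its class. The coordinates of a vector $a$ become
$$
a'_i=\frac{a_i}{1+\theta b_i},\qquad a'_k=a_k-\theta b_ka'_i\quad(k\ne i).
$$
These rational functions of $\theta$ equal the old coordinates at $\theta=0$. For all but finitely many $\theta$, none of the sets $I_{\lambda'}$ loses an element, and $I_\lambda$ gains $j$. This contradicts maximality.

The spaces $V_\lambda$ and $(V_{\lambda_i})_{i\in I_\lambda}$ thus sum to the span of $(n_i)_{i\in I_\lambda}$. Some vector of $V_\lambda$ has all its coordinates in $I_\lambda$ non-zero, so this family is tight. For $n\in G$, write $qn=\sum c_i(n)n_i$ with integers $c_i(n)$. The hypothesis gives
$$
\chi_\lambda(n)^q=\prod_i\chi_{\lambda_i}(n_i)^{c_i(n)}\qquad(n\in G_\lambda).
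$$

Suppose that $\sum g_\lambda=0$ with $g_\lambda\in G_\lambda$. The $c_i$ are additive, so $\zeta=\prod\chi_\lambda(g_\lambda)$ satisfies $\zeta^q=1$. The order of $\zeta$ is finite and prime to $p$. Since $p$ is arbitrary, $\zeta=1$. The $\chi_\lambda$ therefore define a character of $G$. It extends to $\mathbb Z^d$, where it has the form $e^{\mathrm in\cdot t}$. $\square$

### 4.3 Exact Recovery Orders

The two alignment lemmas give the recovery theorem. A rectifier doubles the order because an arbitrary harmonic is obtained as a product of two of its harmonics.

**Theorem 4.5.** *For every frame, an admissible signal is determined by its harmonic moments up to order $d+1$. It is also determined by its rectified moments up to order $2d+2$.*

*Proof:* Let $x$ be admissible and let $x'$ have the same moments. The exponents $(1,-1)$ give the autocorrelation of each channel, so $|\widehat{z'_\lambda}|=|\widehat{z_\lambda}|$. By (1), $x$ and $x'$ have the same spectrum.

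For $m\le d$, the harmonic moments give the integrals (9) with $a=1$. In the rectified case, every integer $k$ is a sum $k'+k''$ with $k'\in\{0,1\}$ and $k''$ even, and
$$
[z]^{k'}[z]^{k''}=|z|^2e^{\mathrm ik\varphi(z)}.
$$
The rectified moments of order $2m+2$ thus give (9) with $a=2$. In both cases Lemma 4.3 applies to every tight family of asymmetric channels.

Let $z_\lambda$ be asymmetric. Its spectrum does not contain $0$, so $m=\dim V(z_\lambda)\ge1$. The family of $m+1$ copies of $V(z_\lambda)$ is tight. Hence the closed set
$$
F_\lambda=\{t\in\mathbb T^d:T_tz_\lambda=z'_\lambda\}
$$
is not empty. It consists of all $t$ that represent one character $\chi_\lambda$ of the group $G_\lambda$ generated by the spectrum of $z_\lambda$.

Lemmas 4.3 and 4.4 show that any finite number of these sets intersect. By compactness they have a common point $t$. Admissibility gives $\widehat{x'}(n)=e^{\mathrm in\cdot t}\widehat x(n)$ on the common spectrum, so $x'=T_tx$. $\square$

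**Corollary 4.6.** *Consider an annular frame. Let $r^*=d+1$ for harmonic moments and $r^*=2d+2$ for rectified moments.*

1. *For every finite set $S=-S\subset\mathbb Z^d\setminus\{0\}$, the moments up to order $r^*$ determine almost every signal with spectrum $S$.*
2. *For some such set $S$, the moments up to order $r^*-1$ determine no signal with spectrum $S$.*
3. *For the annular frame (8), $r^*$ is the smallest order up to which the moments determine every signal.*

*Proof:* Proposition 4.2 and Theorem 4.5 give the first statement and the sufficiency in the third. Theorem 3.1 with $r=d$ and Theorem 3.4 give the necessity.

For the second statement, take for $S$ the spectrum of the signals in these two theorems. Their components are modified by translations or by a sign, and the same modifications can be applied to any signal with spectrum $S$. Separation, the hypothesis of Lemma 2.1 and the relations (6) depend only on the spectra of the components. Whether the modified signal is a translate of the original one also depends only on these spectra. $\square$

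Admissibility cannot be dropped for a general frame. In dimension one, suppose that a single filter is non-zero on the spectrum of $\cos(Nu)(2+\cos(u+\theta))$, and that it is constant on $\{N-1,N,N+1\}$. Shannon wavelets allow this for arbitrarily large $N$. The harmonics are then proportional to $e^{\mathrm ikNu}(2+\cos(u+\theta))$, and their moments of order below $N$ do not depend on $\theta$. Yet changing $\theta$ gives a translate only when the change is a multiple of $2\pi/N$.

**Sparsity versus symmetry.** The lower bounds do not contradict the reconstructions of Mallat et al. (2020), which concern particular signals. They show that sparsity alone cannot provide a uniform guarantee. The obstruction comes from components with different translation symmetries, and it relies on periodic boundary conditions, as used in those experiments. It is exact for annular frames. For bump wavelets we have proved only exponential instability.

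Theorem 4.5 uses all shifts and infinitely many harmonics, and it gives no stability estimate. How many moments of order $r^*$ are needed for a stable approximation of sparse signals is not settled here.
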